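# Sharp Exponents for the Gaussianity of Kolmogorov Complexity of Mixing Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $K(X_{1:n})$ be the Kolmogorov complexity of a sample from a stationary process on $l\ge2$ letters, with entropy rate $H$ and a law that need not be computable. Austern and Maleki proved that $(K(X_{1:n})-nH)/\sqrt n$ has a centered Gaussian limit under two assumptions. The $\alpha$-mixing coefficients must be $O(n^{-\kappa})$ for a large $\kappa$, and $\log P(X_0\mid X_{-m:-1})$ must converge in $L^{(2+\delta)/(1+\delta)}$ at rate $l^{-Cm}$ for some $C>1$. We show that, for every $\delta\in(0,1]$, two such rates guarantee the conclusion if and only if
$$\kappa>1\qquad\text{and}\qquad C\ge\frac{3+2\delta}{4+2\delta}.$$
For every smaller $C$ we construct an exponentially $\phi$-mixing process whose normalized complexity tends to infinity in probability. For every $C>0$ we determine the worst-case growth exponent of $K(X_{1:n})+\log P(X_{1:n})$. When the conditional probabilities are bounded away from zero, the critical value of $C$ drops to $(1+\delta)/(2+\delta)$, and below it there are finitely dependent counterexamples.

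## 1 Introduction

### 1.1 Motivation and objective

Kolmogorov complexity measures the information in a word by its shortest effective description.

**Definition 1.1.** Fix an optimal universal machine. For a word $x$ over $A=\{0,\dots,l-1\}$, $l\ge 2$, let $K(x)$ be the least length of a binary program with output $x$.

Everything below holds for both plain and prefix complexity. Throughout, $\{X_i\}_{i\in\mathbb Z}$ is a stationary $A$-valued process with entropy rate $H$. We write $P(w)$ for the probability of a word $w$, and $\log$ has base 2.

For ergodic processes, $K(X_{1:n})/n\to H$ almost surely [2, 3]. Austern and Maleki found the second-order term. Their theorem involves the strong mixing coefficient $\alpha(n)$ and a coefficient $\nu_\delta(m)$ that measures the effect of forgetting all but the last $m$ letters. Both are defined in Section 2.

**Theorem 1** ([1, Theorem 3]). *Let $\delta\in(0,1]$ and $p=\frac{2+\delta}{1+\delta}$. Suppose that*
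$$\alpha(n)=O(n^{-\kappa}),\tag{$A_\kappa$}$$
$$\nu_\delta(m)^{1/p}=O(l^{-Cm})\tag{$M_C$}$$
*for some $\kappa>(2+\delta)(1+\delta)/\delta^2$ and some $C>1$. Put $Y_i=-\log P(X_i\mid X_{-\infty:i-1})$. Then $\sigma^2=\operatorname{var}(Y_0)+2\sum_{i\ge1}\operatorname{cov}(Y_0,Y_i)$ is finite, and*
$$\frac{K(X_{1:n})-nH}{\sqrt n}\to_d N(0,\sigma^2).\tag{1}$$

Condition $(M_C)$ is unusual for a central limit theorem, since it asks for a specific exponential rate tied to the alphabet size. It is there because the law is not assumed computable, so a program for the sample must also pay for an approximation of the law.

Our objective is to find exactly which rate is needed. The answer is $C_*=\frac{3+2\delta}{4+2\delta}$, a number in $(\frac34,\frac56]$. The processes that force this value store information in pairs of rare events that never occur together. Such omissions are expensive to learn, but $\nu_\delta$ hardly detects them.

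### 1.2 Related work

Kontoyiannis [4] proved a one-sided central limit theorem for the lengths of lossless codes. A two-sided statement such as (1) requires the redundancy to be $o(\sqrt n)$. Shields [5] showed that no redundancy rate holds for all ergodic processes. Dębowski [6] obtained power-law growth of algorithmic mutual information from processes that consult a random oracle. We borrow the idea of hiding a random table in the law. The new difficulty is to do so while keeping $\nu_\delta$ as small as possible.

The closest quantitative work is by Wu, Hosseini and Santhanam [7]. They study binary sources in which pasts that share $m$ letters have transition probabilities with ratio $1+O(2^{-cm})$, uniformly. They obtain the redundancy exponent $1/(1+2c)$, which equals $1/2$ at $c=1/2$. We show that $1/2$ is not the threshold for $(M_C)$, even when the transition probabilities are bounded below. Our treatment of the endpoint $C=C_*$ also requires a redundancy bound with no logarithmic loss.

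Several of our tools are classical. Lemma 6(ii) is a form of the converse arguments of Rissanen [8] and Merhav and Feder [9]. Describing parameters by successive corrections goes back to Kolmogorov and Tikhomirov [10], and our coupling is of the kind used by Harris [11]. The example for $\kappa=1$ follows the renewal counterexamples of Davydov [12]. The finitely dependent example is in the spirit of the algebraic and hard-core constructions of [13, 14].

## 2 Main result

**Definition 2.1.** As $E$ ranges over $\sigma(X_i,\,i\le0)$ and $F$ over $\sigma(X_i,\,i\ge n)$, let
$$\alpha(n)=\sup|P(E\cap F)-P(E)P(F)|,\qquad \phi(n)=\sup_{P(E)>0}|P(F\mid E)-P(F)|.$$
Thus $\alpha\le\phi$. The process is *finitely dependent* if $\alpha(n)=0$ for some $n$.

**Definition 2.2.** Put $g(a)=P(X_0=a\mid X_{-\infty:-1})$ and $g_m(a)=P(X_0=a\mid X_{-m:-1})$. Define
$$\nu_\delta(m)=\mathbb E\Big|\log\frac{g(X_0)}{g_m(X_0)}\Big|^p,\qquad D(m)=\mathbb E\log\frac{g(X_0)}{g_m(X_0)}=H(X_0\mid X_{-m:-1})-H.$$
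The process is *uniformly positive* if $\min_a g(a)$ is almost surely bounded below by a positive constant.

From now on $l\ge2$ and $\delta\in(0,1]$ are fixed, and
$$p=\frac{2+\delta}{1+\delta}\in[\tfrac32,2),\qquad C_*=\frac{1+p}{2p}=\frac{3+2\delta}{4+2\delta}.$$

**Theorem 2.** *Let $\kappa,C>0$. The conclusion of Theorem 1 holds for every stationary process satisfying $(A_\kappa)$ and $(M_C)$ if and only if $\kappa>1$ and $C\ge C_*$. The two failures take the following forms.*

*(i) For each $C<C_*$, some process satisfies $(M_C)$, has exponentially decaying $\phi(n)$, and has $(K(X_{1:n})-nH)/\sqrt n\to\infty$ in probability.*

*(ii) Some process satisfies $(A_1)$, and $(M_C)$ for every $C$, but $(K(X_{1:n})-nH)/\sqrt n$ converges to no centered Gaussian law, degenerate or not.*

The proof is in Section 3.5. The threshold for $C$ comes from a result on the gap
$$\Gamma_n=K(X_{1:n})+\log P(X_{1:n}),$$
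which we prove in Section 3.4.

**Theorem 3.** *Let $C>0$ and $\gamma(C)=C_*/(C_*+C)$.*

*(i) Every stationary process satisfying $(M_C)$ has $\mathbb E|\Gamma_n|=o(n^{\gamma(C)})$.*

*(ii) For every $\gamma<\gamma(C)$ there is a stationary process satisfying $(M_C)$, with exponentially decaying $\phi(n)$, such that almost surely $\Gamma_n\ge n^\gamma$ for all large $n$.*

Part (ii) also limits the speed of convergence when Theorem 1 does apply.

**Corollary 3.1.** *Let $C>1$ and $0<\gamma<\gamma(C)$. Some process satisfies the hypotheses of Theorem 1 with this $C$, yet the Wasserstein-1 distance between the two sides of (1) is at least $n^{\gamma-1/2}$ for all large $n$.*

*Proof.* Apply Theorem 3(ii) with a slightly larger $\gamma$. By Lemma 6(i) below, the mean of the left side of (1) is eventually at least $n^{\gamma-1/2}$. ∎

The following processes prove Theorem 3(ii). We write $1^d$ for a run of $d$ ones.

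**Example 2.1.** Fix $s>0$ and a large integer $r\ge3$, and put $\theta=l^{-1-2s}$. For $d\ge r$ let
$$c_d=1\,0\,1^d\,0,\qquad M_d=c_d\,1,\qquad m_d=rd^2+1,\qquad \eta_d=l^{-sm_d/2}.$$
We call $M_d$ a marker. Let $V_d$ be the set of words of length $m_d$ that have a $0$ in positions $1,r+1,2r+1,\dots,m_d$. Choose a bit $\omega(v)$ for every $v\in\bigcup_dV_d$. Given the past, draw the next letter as follows.

- **(R1)** If the past ends with $1^r$, output $1$ with probability $\theta$, and $0$ otherwise.
- **(R2)** If the past ends with $c_d$ for some $d\ge r$, output $1$ with probability $\eta_d$, and $0$ otherwise. There is one exception. If the past ends with $M_d\,v\,c_d$, where $v\in V_d$ and $\omega(v)=0$, the step is *blocked* and the output is $0$.
- **(R3)** In all other cases, output a uniform letter.

To see where $C_*$ comes from, ignore factors $l^{o(m)}$ and take $\eta=l^{-m/2}$. The word $MvM$ occurs at rate $\omega(v)\eta^2l^{-m}$, so a sample of length $n=l^{2m}$ reveals about $\sqrt n$ bits of $\omega$ when $r$ is large. Blocked steps have frequency $\eta$, and at such a step the log-probability of the letter that actually appears changes by only $\eta$. The cost in $\nu_\delta$ is therefore $\eta^{1+p}=l^{-pC_*m}$, whereas the cost in $D$ is $\eta^2$.

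The next lemma, proved in Section 3.3, shows that no process hides information more efficiently. Its little-$o$ gives the endpoint in Theorem 2.

**Lemma 4.** *If $\nu_\delta(m)\to0$, then $D(m)=o\big(\nu_\delta(m)^{2/(1+p)}\big)$. For a uniformly positive process, $D(m)=O(\nu_\delta(m))$.*

Example 2.1 uses very small transition probabilities. Excluding them gives a different threshold, which even finite dependence does not lower.

**Theorem 5.** *Let $C>0$.*

*(i) Every uniformly positive stationary process satisfying $(M_C)$ has $\mathbb E|\Gamma_n|=O(n^{1/(1+pC)})$.*

*(ii) For every $\gamma<1/(1+pC)$ there is a uniformly positive, finitely dependent stationary process satisfying $(M_C)$ such that almost surely $\Gamma_n\ge n^\gamma$ for all large $n$.*

*Hence, among uniformly positive processes satisfying $(M_C)$ and $(A_\kappa)$ with $\kappa>1$, the limit (1) always holds if $C>\frac{1+\delta}{2+\delta}$ and can fail if $C<\frac{1+\delta}{2+\delta}$.*

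The proof is in Section 3.6. We do not decide the endpoint $C=\frac{1+\delta}{2+\delta}$ for this smaller class.

## 3 Proof

The letter $B$ denotes a finite constant that may change from line to line.

### 3.1 Background on Kolmogorov complexity

We use three standard facts [15].

- **(K1)** At most $2^i$ words have complexity $i$. Splitting at $i=n\log l$ gives $\sum_{x\in A^n}2^{-K(x)}\le n\log l+2$.
- **(K2)** Suppose a fixed algorithm computes a rational probability distribution $Q$ on $A^n$ from $n$ and a self-delimiting string of $b$ bits. Then $K(x)\le b-\log Q(x)+O(\log n)$ for $x\in A^n$.
- **(K3)** If the concatenation $xy$ has length $n$, then $K(xy)\le K(x)+K(y)+O(\log n)$.

**Lemma 6.** *(i) For every stationary process, $\mathbb E|\Gamma_n|\le \mathbb EK(X_{1:n})-nH+O(\log n)$.*

*(ii) Let $\omega$ be a countable family of independent fair bits. Given $\omega$, let $X$ have law $P_\omega$, and define $\Gamma_n$ using $P_\omega$. Let $V$ be a set of $N$ indices, and let $\hat\omega:A^n\to\{0,1\}^V$ be a guessing rule that may depend on the bits outside $V$. Then, under the joint law $\mathbb P$ of $\omega$ and $X$,*
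$$\mathbb P(\Gamma_n\le N/2)\le \mathbb P\big(\hat\omega(X_{1:n})\ne\omega|_V\big)+(n\log l+2)\,2^{-N/2}.$$

*Proof.* (i) By (K1), $\mathbb E2^{-\Gamma_n}\le n\log l+2$. By Jensen's inequality, the negative part of $\Gamma_n$ has mean $O(\log n)$. Also, $\mathbb E\Gamma_n=\mathbb EK(X_{1:n})-H(X_{1:n})\le\mathbb EK(X_{1:n})-nH$.

(ii) If $\Gamma_n\le N/2$ at $x$, then $P_\omega(x)\le2^{N/2-K(x)}$. For fixed $x$, the event $\hat\omega(x)=\omega|_V$ has probability $2^{-N}$. So the probability that the guess is right and $\Gamma_n\le N/2$ is at most $\sum_x2^{-N/2-K(x)}$. Apply (K1). ∎

### 3.2 Background information on mixing sequences

For every $q>0$, the function $t|\log t|^q$ is bounded on $[0,1]$. Summing over the possible values of $X_0$ shows that $Y_0$ has all moments, and that
$$\mathbb E\Big[\Big|\log\frac{g(X_0)}{g_m(X_0)}\Big|^p\ \Big|\ X_{-m:-1}\Big]\le B.\tag{2}$$

**Theorem 7** ([16, Theorem 18.6.2]). *Let $f_0$ be a centered measurable function of a stationary process, and let $f_i$ be its shifts. Suppose that, for some $\rho>0$,*
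$$\mathbb E|f_0|^{2+\rho}<\infty,\qquad\sum_n\alpha(n)^{\frac\rho{2+\rho}}<\infty,\qquad\sum_m\big\|f_0-\mathbb E[f_0\mid X_{-m:m}]\big\|_{\frac{2+\rho}{1+\rho}}<\infty.$$
*Then the series $\sigma^2=\mathbb Ef_0^2+2\sum_{i\ge1}\mathbb Ef_0f_i$ converges. If $\sigma>0$, then $n^{-1/2}\sum_{i=1}^nf_i\to_dN(0,\sigma^2)$.*

If $\sigma=0$, the variance of the normalized sum tends to zero, so the conclusion still holds.

**Corollary 7.1.** *Under $(A_\kappa)$ with $\kappa>1$ and $(M_C)$ with $C>0$, the variance $\sigma^2$ of Theorem 1 is finite, and $(-\log P(X_{1:n})-nH)/\sqrt n\to_dN(0,\sigma^2)$.*

*Proof.* Take $f_i=Y_i-H$, and choose $\rho\ge\delta$ with $\kappa\rho/(2+\rho)>1$. The $m$-th term of the last series in Theorem 7 is at most $2\nu_\delta(m)^{1/p}$, so the theorem applies. By the chain rule,
$$\mathbb E\Big|\log P(X_{1:n})+\sum_{i=1}^nY_i\Big|\le\sum_{m\ge0}\nu_\delta(m)^{1/p}<\infty.\qquad∎$$

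### 3.3 Proof of Lemma 4

Write $\mathbb E_m$ and $P_m$ for conditioning on $X_{-m:-1}$. Put
$$q_a=g_m(a),\qquad Z_a=g(a)/q_a,\qquad e_a=P_m\big(g(a)\le q_a/2\big),\qquad W=\sum_aq_a\mathbb E_m\big[Z_a|\ln Z_a|^p\big].$$
Letters with $q_a=0$ are omitted from sums. We have $\mathbb EW\le\nu_\delta(m)$, and there are two normalizations:
$$\mathbb E_mZ_a=1,\qquad\sum_aq_aZ_a=1.$$

Let $\psi(z)=z\ln z-z+1$, so that $D(m)\ln2=\mathbb E\sum_aq_a\psi(Z_a)$. Since $1\le p\le2$, for each $z_0>0$ there is $B$ with $\psi(z)\le Bz|\ln z|^p$ on $[z_0,\infty)$. This proves the claim for uniformly positive processes. In general, $\psi\le1$ on $[0,\frac12]$, so
$$D(m)\ln 2\le B\nu_\delta(m)+\sum_a\mathbb E[q_ae_a].\tag{3}$$

We now use each normalization together with the inequality $z(\ln z)_+\ge(z-1)_+$.

The first gives $\mathbb E_m(Z_a-1)_+=\mathbb E_m(1-Z_a)_+\ge e_a/2$. Jensen's inequality for the probability measure $Z_a\,dP_m$ then yields
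$$W\ge q_a(e_a/2)^p.$$
The second gives $\sum_bq_b(Z_b-1)_+\ge q_a/2$ on the event $\{Z_a\le\frac12\}$. Jensen's inequality for the probability vector $(q_bZ_b)_b$ then yields
$$W\ge e_a(q_a/2)^p.$$

With $u_a=\max(q_a,e_a)$, these bounds imply $q_ae_au_a^{p-1}\le4W$. Since $u_a\ge\sqrt{q_ae_a}$, we also get $q_ae_a\le(4W)^{2/(1+p)}$. Fix $t\in(0,1)$, and use the first estimate on $\{u_a\ge t\}$ and the second on its complement. By Hölder's inequality,
$$\mathbb E[q_ae_a]\le4t^{1-p}\nu_\delta(m)+\big(4\nu_\delta(m)\big)^{\frac2{1+p}}P(u_a<t)^{\frac{p-1}{p+1}}.\tag{4}$$

By martingale convergence, almost surely
$$q_a\to g(a)\qquad\text{and}\qquad e_a\ge P_m(g(a)=0)\to\mathbb I_{\{g(a)=0\}}.$$
Hence $\limsup_mP(u_a<t)\le P(0<g(a)\le t)$, which tends to zero with $t$. Insert (4) into (3), let $m\to\infty$, and then let $t\to0$. Since $2/(1+p)<1$, the lemma follows. ∎

### 3.4 Proof of Theorem 3

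#### 3.4.1 Upper bound

By Lemma 4, $(M_C)$ implies $D(m)=o(l^{-mC/C_*})$. Part (i) therefore follows from the next lemma, which needs no mixing assumption.

**Lemma 8.** *Let $s>0$. If $D(m)=O(l^{-sm})$, then $\mathbb E|\Gamma_n|=O(n^{1/(1+s)})$. The same holds with $o$ in place of $O$ in both places.*

*Proof.* We describe a Markov approximation of order $m\le n$ and then use it to encode the sample. Listing its parameters separately would lose a factor $\log n$, so we predict each block probability from those of shorter blocks.

*Describing the model.* For $|w|\le m+1$, let $y_w=\sqrt{nP(w)}$ and $u_w=\lfloor y_w\rfloor$. The integer $m$ and the $u_w$ with $|w|\le1$ cost $O(\log n)$ bits.

On the convex cone $\{0\le x,y\le z\}$, let $F(x,y,z)=xy/z$, with $F(0,0,0)=0$. This function is continuous, and its partial derivatives are at most 1 in absolute value. For letters $a,b$ and $|w|=j<m$, both $(y_{bw},y_{wa},y_w)$ and $(u_{bw},u_{wa},u_w)$ lie in the cone. The integer
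$$R_{bwa}=u_{bwa}-\lfloor F(u_{bw},u_{wa},u_w)\rfloor$$
therefore satisfies $|R_{bwa}|\le5+|y_{bwa}-F(y_{bw},y_{wa},y_w)|$.

Squared Hellinger distance is at most relative entropy, so
$$\sum_{b,w,a}\Big(\sqrt{P(bwa)}-\sqrt{P(bw)P(wa)/P(w)}\Big)^2\le I(X_{-j-1};X_0\mid X_{-j:-1})\le D(j).$$
Thus $\sum_{b,w,a} R_{bwa}^2\le50\,l^{j+2}+2nD(j)$. An integer $R$ has a self-delimiting code of length $O(\log(2+R^2))$. By concavity, the residuals at level $j$ cost at most $Bl^j\log(2+nD(j)l^{-j})$ bits in total. They determine all the $u_w$ recursively.

*Encoding the sample.* For $w\in A^m$, put $x_{wa}=nP(wa)$ and $z_{wa}=(u_{wa}+1)^2$, and let $x_w,z_w$ be their sums over $a$. Let $Q$ draw the first $m$ letters uniformly and then use the transitions $Q(a\mid w)=z_{wa}/z_w$. Two applications of $\ln t\le t-1$ give
$$\sum_ax_{wa}\ln\frac{x_{wa}/x_w}{z_{wa}/z_w}\le\sum_a\Big(x_{wa}\ln\frac{x_{wa}}{z_{wa}}-x_{wa}+z_{wa}\Big)\le\sum_a\frac{(z_{wa}-x_{wa})^2}{z_{wa}}\le4l.$$
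The last step uses $0\le\sqrt{z_{wa}}-\sqrt{x_{wa}}\le1$. Summing over $w$ shows that $\mathbb E[-\log Q(X_{1:n})]\le nH+nD(m)+Bl^m$. By (K2),
$$\mathbb EK(X_{1:n})-nH\le nD(m)+Bl^m+B\sum_{j<m}l^j\log\big(2+nD(j)l^{-j}\big)+O(\log n),\tag{5}$$
where $B$ depends only on $l$.

*Choosing $m$.* Suppose that $D(j)\le\varepsilon l^{-sj}$ for $j\ge j_0$. Choose $m$ with $l^{m-1}<(\varepsilon n)^{1/(1+s)}\le l^m$. For large $n$ we have $nD(m)\le l^m$, and $nD(j)l^{-j}\le l^{(1+s)(m-j)}$ for $j_0\le j<m$. The terms with $j<j_0$ contribute $O(\log n)$, and $\sum_{j<m}l^j(m-j)=O(l^m)$. So (5) and Lemma 6(i) give
$$\limsup_n\,n^{-1/(1+s)}\,\mathbb E|\Gamma_n|\le B\varepsilon^{1/(1+s)},$$
with $B$ depending only on $l$ and $s$. This proves both assertions. ∎

#### 3.4.2 Lower bound

We analyze Example 2.1. Given $\gamma<\gamma(C)$, choose $s>C/C_*$ with $1/(1+s)>\gamma$. Let
$$L_d=|M_d\,v\,c_d|=m_d+2d+7\le2m_d.$$
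Take $r$ so large that
$$\sum_{d\ge r}L_d\eta_d\le\frac12\qquad\text{and}\qquad\frac{1-1/r}{1+s+1/r}>\gamma.\tag{6}$$

We use three consequences of the rules.

- **(F1)** The letter $0$ always has probability at least $1/l\ge\theta$. The letter $1$ has probability at least $\theta$ except under (R2).
- **(F2)** If the past ends with $01$, each $v\in V_d$ comes next with probability exactly $l^{-m_d}$. Indeed, $v$ starts with $0$ and contains no $1^r$, so only (R3) is used.
- **(F3)** For $j\ge r+2$, the last $j$ letters determine which rule applies, and the value of $d$, unless they end with $1^{j-2}0$. By (R1), this exception has probability at most $\theta^{j-2-r}$.

**Step 1: existence and mixing.** Fix $\omega$. Run two copies from arbitrary pasts, coupling each new letter maximally.

Divide time into attempts. An attempt ends after two steps unless both copies output $00$, which happens with probability at least $l^{-2}$. In that case it continues until the next disagreement.

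Suppose that the copies share their last $i$ letters and that these begin with $00$. Neither $1^r$ nor $c_d$ contains $00$, so both copies use the same rule with the same $d$. They can differ only in whether the step is blocked, and this requires $L_d>i$. They therefore disagree with probability at most
$$\chi_i=\sum_{d:\,L_d>i}\eta_d.$$
These numbers decay exponentially, and $\sum_{i\ge1}\chi_i\le\frac12$ by (6).

Hence the duration $T$ of an attempt is infinite with conditional probability at least $l^{-2}/2$, and its finite part has an exponential tail. For small $\lambda>0$, the conditional mean of $e^{\lambda T}\mathbb I_{\{T<\infty\}}$ is then bounded by a constant less than 1. Summing over the number of finite attempts shows that the time of the last disagreement has an exponential tail, uniformly in the two pasts.

Now start from the all-zero past at time $-N$. By the coupling, the law on each half-line $[t,\infty)$ converges in total variation as $N\to\infty$. The limit $P_\omega$ is stationary and measurable in $\omega$. By (F3), the prescribed kernel is within $\chi_j$ of a function of the last $j$ letters, outside an event of probability at most $\theta^{j-2-r}$, uniformly in $N$. So $P_\omega$ has this kernel. The coupling then shows that $\phi(n)$ decays exponentially.

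**Step 2: the memory coefficient.** Condition on the last $j$ letters. By (2), the exceptional windows in (F3) contribute $O(\theta^j)$ to $\nu_\delta(j)$. On any other window we have $g=g_j$, unless the window ends with some $c_d$ for which $L_d>j$.

For such a window, let $e$ be the conditional probability that the step is blocked. We claim that
$$e\le\eta_d\,\theta^{-2d-7}.\tag{7}$$
By the tower property, it suffices to consider windows $w$ of length $L_d-1$. Then $e=0$ unless $1w=M_d\,v\,c_d$ with $v\in V_d$. In that case
$$e\le \frac{P_\omega(1w)}{P_\omega(w)}\le \frac{P_\omega(1w)}{P_\omega(0w)}.$$
By (R2) and (F2), the numerator is at most $\eta_dl^{-m_d}$. In the word
$$0w=0\,0\,1^d\,0\,1\;v\;1\,0\,1^d\,0,$$
no letter $1$ is drawn under (R2). So (F1) and (F2) give $P_\omega(0w)\ge\theta^{2d+7}l^{-m_d}$, which proves (7).

Write $\eta=\eta_d\le\frac12$. On the given window, $g_j(1)=\eta(1-e)$. Meanwhile $g(1)$ equals $0$ with probability $e$ and equals $\eta$ otherwise. The conditional $p$-th moment of the log-ratio is therefore
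$$(1-e)\eta\,|\log(1-e)|^p+(1-e)(1-\eta)\Big|\log\frac{1-\eta+\eta e}{1-\eta}\Big|^p+e\,|\log(1-\eta+\eta e)|^p.$$
This is at most $B(\eta e^p+\eta^pe)$, and by (7) it is at most $B\eta_d^{1+p}\theta^{-4d-14}$.

We have $L_d>j$, $m_d/L_d\to1$ and $d/L_d\to0$. Also $\theta\le l^{-s(1+p)/2}$. It follows that
$$\nu_\delta(j)^{1/p}\le l^{-(sC_*-o(1))j}.$$
Since $sC_*>C$, condition $(M_C)$ holds for every $\omega$.

**Step 3: the gap.** Let the bits $\omega(v)$ be independent and fair. For large $n$, let $d$ be the largest integer with $l^{(1+s+1/r)m_d}\le n$. Since $m_{d+1}/m_d\to1$,
$$N:=|V_d|=l^{(r-1)d^2}=n^{\frac{1-1/r}{1+s+1/r}-o(1)}.$$
For $v\in V_d$, guess that $\omega(v)=1$ exactly when $M_dvM_d$ occurs in $X_{1:n}$.

If $\omega(v)=0$, this word never occurs and the guess is right. Suppose that $\omega(v)=1$, and consider the word $001\,M_d\,v\,M_d$. Its first marker is not blocked, because that marker follows a $1$ while all words of $V_d$ end with $0$. Its second marker is not blocked either. By (F1) and (F2), the word has conditional probability at least
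$$\theta^{2d+9}\eta_d^2\,l^{-m_d}=\theta^{2d+9}l^{-(1+s)m_d}$$
after any past. Using disjoint windows, the probability that some guess is wrong is at most
$$N\exp\Big(-\Big\lfloor\frac n{m_d+2d+11}\Big\rfloor\theta^{2d+9}l^{-(1+s)m_d}\Big)\le N\exp\big(-l^{m_d/r-O(d)}\big)=O(n^{-2}).$$

Lemma 6(ii) gives $\mathbb P(\Gamma_n\le N/2)=O(n^{-2})$. By (6), $N/2\ge n^\gamma$ for large $n$. The Borel–Cantelli lemma and Fubini's theorem now show that almost every $\omega$ gives a process with the required properties. ∎

### 3.5 Proof of Theorem 2

Write
$$K(X_{1:n})-nH=\big(-\log P(X_{1:n})-nH\big)+\Gamma_n.$$
If $\kappa>1$ and $C\ge C_*$, Corollary 7.1 applies to the first term, and Theorem 3(i) gives $\mathbb E|\Gamma_n|=o(\sqrt n)$. This proves (1).

If $C<C_*$, take the process of Theorem 3(ii) with $\gamma>\frac12$. The first term is $O(\sqrt n)$ in probability by Corollary 7.1, and (i) follows. It remains to prove (ii).

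**Construction.** For $k\ge3$, let $T_k=2^{2^k}$. Let $X$ be the stationary concatenation of independent blocks drawn as follows. With probability $T_k^{-2}$ the block has *type $k$* and equals $(1^k0)^G0$, where $G$ is geometric on $\{1,2,\dots\}$ with mean $T_k/(k+1)$. With the remaining probability the block is the single letter $0$.

The block length $\tau$ satisfies
$$\mathbb E(\tau-1)=\sum_kT_k^{-1}<\frac1{100},\qquad P(\tau>t)\le B\sum_kT_k^{-2}e^{-t/T_k}=O(t^{-2})\quad(t\ge1).$$
Call the end of a block a renewal. Renewals are exactly the times at which the past ends with $00$. The next letter is then not determined by the past, so $H>0$.

**Memory.** The kernel is determined by the letters back to the second most recent zero. So $g=g_j$ unless the last $j$ letters contain a run of at least $(j-1)/2$ ones. This event has probability at most $2j\sum_{k\ge(j-1)/2}T_k^{-1}$. By (2), $(M_C)$ holds for every $C$.

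**Mixing.** Take two independent copies, and let the first follow the second after their first common renewal at a nonnegative time. This shows that $\alpha(t)$ is at most the probability of having no common renewal in $[0,t-1]$. On that event, one copy has at least $t/2$ non-renewal times in the interval.

The wait for its first renewal is at least $t/4$ with probability $O(1/t)$. The later non-renewal times number at most $\sum_{i\le t}(\tau_i-1)$, where the $\tau_i$ are independent copies of $\tau$. Truncating each $\tau_i$ at $t$ changes this sum with probability $O(1/t)$. The truncated sum has mean at most $t/100$ and fourth central moment $O(t^3+t^2\log^2t)$. It therefore reaches $t/4$ with probability $O(1/t)$. Thus $(A_1)$ holds.

**No Gaussian limit.** Suppose that the normalized complexity converges to a centered Gaussian variable $\mathcal Z$. Then $P(K(X_{1:t})\le tH+\sqrt t)\ge0.49$ for large $t$.

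Fix $h\ge1$, take $k$ large, and put $n=T_k^2/16$. For each integer $t\in[n/4,n/2]$, consider three successive events.

1. Time $t$ is a renewal, no block of type $k$ starts in $[1,t]$, and $K(X_{1:t})\le tH+\sqrt n$. This has probability at least $0.49-0.01-\frac1{32}>0.4$.
2. The next block has type $k$ and length $u\in[hT_k,(h+1)T_k]$. For large $k$, this has conditional probability at least $T_k^{-2}e^{-h}/2$.
3. The remaining $n-t-u$ letters have complexity at most $(n-t-u)H+\sqrt n$. They follow a renewal, and a renewal has stationary probability at least $0.99$. So this has conditional probability at least $0.4$.

The intersections of these three events are disjoint for different $t$. The middle block has complexity $O(\log n)$. By (K3), there is an absolute constant $c>0$ such that, for large $k$,
$$P\big(K(X_{1:n})-nH\le(3-4hH)\sqrt n\big)\ge ce^{-h}.$$
Hence $P(\mathcal Z\le3-4hH)\ge ce^{-h}$ for every $h\ge1$. No Gaussian variable has such a tail. ∎

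### 3.6 Proof of Theorem 5

Part (i) follows from Lemma 4 and from Lemma 8 with $s=pC$. The last assertion of the theorem follows from (i), (ii) and Corollary 7.1. For (ii), choose $s>pC$ with $1/(1+s)>\gamma$.

**Construction.** Let $\pi(a)=\eta$ for $a\ne0$ and $\pi(0)=1-(l-1)\eta$. Choose $\eta\in(0,1/l)$ so that the geometric mean of the $\pi(a)$ is $l^{-1-s}$. Extend $\pi$ to words as a product measure. Put $\xi(1)=1$, $\xi(0)=-\eta/\pi(0)$, and $\xi(a)=0$ for all other letters. Then $|\xi|\le1$ and $\sum_a\pi(a)\xi(a)=0$.

Let $r$ be a large multiple of $l$. Let $\mathcal T\subset A^r$ consist of the words that contain each letter $r/l$ times. Then $|\mathcal T|=l^{r-o(r)}$, and $\pi(t)=l^{-(1+s)r}$ for $t\in\mathcal T$. Exchanging the letters $0$ and $1$ splits $\mathcal T$ into pairs. Write $[t]$ for the pair containing $t$, and give the two members of each pair opposite signs $\operatorname{sgn}(t)=\pm1$.

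For $k\ge r$, a *tile of order $k$* is a word $a\,t_1\cdots t_k\,b$ with $a,b\in A$ and $t_i\in\mathcal T$. Given signs $\omega([t_1],\dots,[t_k])=\pm1$, define
$$f(a\,t_1\cdots t_k\,b)=4^{-k}\,\xi(a)\xi(b)\,\omega([t_1],\dots,[t_k])\prod_{i}\operatorname{sgn}(t_i),$$
and let $f=0$ on all other words. For $x\in A^n$, set
$$S(x)=\sum_{\mathcal I}\prod_{I\in\mathcal I}f(x_I),\qquad P_\omega(x)=\pi(x)S(x).$$
The sum runs over all families $\mathcal I$ of disjoint subintervals of $[1,n]$, including the empty family.

**Positivity.** Write $S_i=S(x_{1:i})$. Separating the interval that ends at $n$, if there is one, gives
$$S_n=S_{n-1}+\sum_{k\ge r,\ kr+2\le n}f(x_{n-kr-1:n})\,S_{n-kr-2}.$$
We claim that $|S_n/S_{n-1}-1|\le1/r$. By induction, the left side is at most
$$\sum_{k\ge r}4^{-k}(1-1/r)^{-kr-1}\le\sum_{k\ge r}2(3/4)^k,$$
which is at most $1/r$ for large $r$. In particular,
$$0<P_\omega(x)\le(1+1/r)^{|x|}\pi(x).\tag{8}$$

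**Stationarity and finite dependence.** Summing against $\pi$ over either endpoint of a tile gives zero. So the functions $P_\omega$ are consistent at both ends and define a stationary process. Its conditional probabilities are at least $\eta(1-1/r)$.

Summing over one of the subwords $t_i$ also gives zero, because the two members of each pair cancel. Now sum $P_\omega$ over $2r$ consecutive positions. Any tile that meets these positions has an endpoint or a whole subword $t_i$ among them. All terms involving such a tile vanish, and the remaining sum factorizes. Thus $\alpha(n)=0$ for $n>2r$.

**Memory.** Whether a subinterval of $(-\infty,0]$ carries a tile depends only on the past. If some position of $[-j,-1]$ lies in no such interval, then $S$ factorizes at that position. In this case $g_i=g_j$ for all $i\ge j$, so $g=g_j$.

Otherwise, take a minimal cover of $[-j,-1]$ by $q$ tiles. No position lies in three of them, and all but two lie inside the window. Hence $q\le2+2j/r^2$. Cut the window into $q$ consecutive pieces, each inside one tile. Apart from at most $2r$ letters, each piece is a concatenation of words of $\mathcal T$. So the window contains at least
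$$(1-1/l)\big((1-4/r)j-4r\big)$$
nonzero letters.

By the choice of $\eta$, the relative entropy of Bernoulli$(1-1/l)$ with respect to Bernoulli$((l-1)\eta)$ is $s\log l$. Chernoff's bound and (8) show that such windows have probability $O(l^{-(s-\varepsilon_r)j})$, where $\varepsilon_r\to0$ as $r\to\infty$. By (2), the same bound holds for $\nu_\delta(j)$. Since $s>pC$, condition $(M_C)$ holds for large $r$ and every $\omega$.

**The gap.** Let the signs $\omega$ be independent and fair. For large $n$, let $k$ be the largest integer with $(50\,l^{(1+s)r})^k\le n$. There are $N=(|\mathcal T|/2)^k$ signs of order $k$. If $r$ is large enough, then $N/2\ge n^\gamma$ for all large $n$.

For an index $v=([t_1],\dots,[t_k])$, take the representatives with $\operatorname{sgn}(t_i)=1$ and put $w=1\,t_1\cdots t_k\,1$. Then
$$P_\omega(w)=\pi(w)\big(z_v+4^{-k}\omega(v)\big),\qquad\pi(w)=\eta^2l^{-(1+s)rk},$$
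where $z_v$ depends only on signs of smaller order.

The sample contains $n'=\lfloor n/(kr+2+2r)\rfloor$ windows of length $kr+2$ separated by gaps of length $2r$, and these windows are independent. Guess $\omega(v)$ by comparing the frequency of $w$ among them with $\pi(w)z_v$. By (8), $P_\omega(w)\le2\cdot3^k\pi(w)$. Bernstein's inequality bounds the probability that some guess is wrong by
$$2N\exp\big(-n'\,48^{-k}\pi(w)/5\big)\le 2N\exp\Big(-\frac{(50/48)^k}{Bk}\Big)=O(n^{-2}).$$
Lemma 6(ii), the Borel–Cantelli lemma and Fubini's theorem show that, for almost every $\omega$, almost surely $\Gamma_n\ge n^\gamma$ for all large $n$. ∎
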